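# The Memory Cost of Covariate Shift for Online Inference in High-dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an i.i.d. stream, a root-$n$ confidence interval for one coefficient of an $s$-sparse generalized linear model with $p$ covariates can be computed in one pass with $O(p)$ memory. What happens under covariate shift was left open by Han et al. (2024b). We determine the memory required, up to logarithmic factors. If the covariate law changes even once, consistent estimation needs $\Omega(sp)$ bits, and a root-$n$ interval for one prespecified coefficient needs $\Omega(p\min\{s^2,p,n\})$ bits. Conversely, let the covariate law change at every step. Then $\tilde O(sp)$ memory suffices for estimation at the offline rate. For $s$ up to nearly $\sqrt n$, $\tilde O(s^2p)$ memory suffices for intervals asymptotically no longer than those of the offline debiased lasso, with no sparsity condition on the inverse Hessian. The same memory recovers the whole posterior in total variation, for a prior specified afterwards, even when covariates are chosen adaptively. Our procedures are not polynomial-time, and the lower bounds allow unlimited time.

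## 1 Introduction

An online inference procedure discards each observation after reading it, so its central design question is what to remember. In low dimensions one keeps an estimate and a $p\times p$ information matrix (Luo and Song, 2020). Most high-dimensional procedures keep either such a matrix (Deshpande et al., 2023; Luo et al., 2023; Cao and Wang, 2026; Rao et al., 2026) or the raw data (Chen et al., 2020; Shi et al., 2021).

Han et al. (2024a) reduced the memory to $O(p)$ for linear models. The adaptive debiased lasso (ADL) of Han et al. (2024b) achieves the same for generalized linear models (GLMs). Both methods learn the coefficients and a debiasing direction from early data and apply them to later data, and both assume identically distributed observations. Han et al. (2024b) close by asking how to handle non-i.i.d. designs such as covariate shift.

Covariate shift does little harm to an offline analysis of a correctly specified model, which needs only the pooled design to be well conditioned. For a streaming procedure it creates two difficulties. A prefix of the stream may fail to identify the coefficients, so there is no consistent estimate around which to linearize the score. In addition, the debiasing direction depends on covariates that have not yet arrived.

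We show that these difficulties have an unavoidable cost, and we determine it.

1. **Lower bounds** (Theorem 4). After a single change point, consistent estimation needs $\Omega(sp)$ bits however long the stream is. One root-$n$ interval needs $\Omega(p\min\{s^2,p,n\})$ bits. For $s$ near $\sqrt{\min\{n,p\}}$, this is the cost of keeping the raw data or the information matrix.
2. **Matching procedures** (Theorems 1 and 2). Under arbitrary shift, $\tilde O(sp)$ memory gives estimation at the offline rate. With $\tilde O(s^2p)$ memory we obtain an asymptotically normal estimator of any coefficient.
3. **A summary of the whole likelihood** (Theorem 3). Han et al. (2024b) point out that the logistic score admits no exact summary statistic. We construct a summary of size $\tilde O(s^2p/\epsilon^2)$ that gives the posterior to total variation $\epsilon$. It needs no independence, eigenvalue or identifiability condition on the design.

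**Table 1.** Memory for inference on one coefficient (LM: linear model).

| Work | Model | Covariates | Memory |
|---|---|---|---|
| Chen et al. (2020) | LM | i.i.d. | $O(np)$ |
| Shi et al. (2021) | GLM | i.i.d. | $O(np)$ |
| Deshpande et al. (2023) | LM | adaptive | $O(p^2)$ |
| Luo et al. (2023) | GLM | i.i.d. | $O(p^2)$ |
| Han et al. (2024a,b) | LM, GLM | i.i.d. | $O(p)$ |
| Theorem 2 | GLM | arbitrary shift | $\tilde O(s^2p)$ |
| Theorem 4, any method | GLM | one change point | $\Omega(p\min\{s^2,p,n\})$ |

Memory lower bounds for sparse regression and related detection problems have mostly concerned i.i.d. samples (Steinhardt and Duchi, 2015; Dagan and Shamir, 2018; Garg et al., 2026). For data in arbitrary order, Clarkson and Woodruff (2009) and Mai et al. (2023) bound the space or sketch size needed to approximate a regression objective. Posterior summaries have been studied through random projections (Geppert et al., 2017), polynomial approximation (Huggins et al., 2017) and coresets (Campbell, 2024). We know of no earlier memory lower bound for confidence intervals under covariate shift.

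**Notation.** Put $\ell=\log(np)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$. Constants $c,C$ may change between lines and depend only on the function $\Phi$ and the constants in the assumptions. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $e_j$ for a coordinate vector. A sign vector has independent uniform $\pm1$ entries.

## 2 Methodology

Observations $(x_t,y_t)$, $t\in[n]$, arrive in order. Given $x_t$ and the past, $y_t$ has density

$$\exp\{y\eta-\Phi(\eta)\},\qquad \eta=x_t^\top\beta^*, \tag{1}$$

with respect to a fixed measure. The procedure knows $n$, a bound $s$ on $\|\beta^*\|_0$, a bound $M$ on $\ddot\Phi$, and a bound $R$ on $|x_t^\top\beta^*|$. Its internal randomness is independent of the stream.

ADL expands the score of each observation around a running estimate of $\beta^*$. We expand it around a scalar forecast $\hat\eta_t$ of $x_t^\top\beta^*$. Accurate forecasts are possible even while $\beta^*$ is unidentified.

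### 2.1 Online forecasts and a pilot estimator

Let $v_t(\beta)=x_t^\top\beta-\hat\eta_t$ and $Q_t(\beta)=\sum_{i\le t}v_i(\beta)^2$. The quadratic $Q_t$ is too large to store. Instead we maintain

$$A_t(\beta)=\sum_{i\le t}\{y_i-\dot\Phi(\hat\eta_i)\}v_i(\beta),\qquad Z_t(\beta)=\sum_{i\le t}v_i(\beta)\xi_i ,$$

where the $\xi_i$ are fresh sign vectors of dimension $d=\lceil Cs\ell\rceil$. Both functions are affine in $\beta$, so they occupy $(d+1)(p+1)$ numbers. Put $\tilde Q_t=\|Z_t\|^2/d$.

Let $\mathcal N$ be the set of $s$-sparse vectors with entries in $(np)^{-3}\mathbb Z\cap[-np,np]$. Let $\lambda$ range over $\{2^{-i}:0\le i\le C\ell\}$. With $F=2MR$ and $a=M+F^2$, define

$$w_t(\beta,\lambda)=\exp\{\lambda A_t(\beta)-a\lambda^2\tilde Q_t(\beta)\}.$$

The forecast $\hat\eta_t$ is the projection onto $[-R,R]$ of the unique root $\eta$ of

$$\sum_{\beta\in\mathcal N}\sum_\lambda w_{t-1}(\beta,\lambda)\tanh\{F\lambda(x_t^\top\beta-\eta)\}=0. \tag{2}$$

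The weights are recomputed from $A_{t-1}$ and $Z_{t-1}$ and are never stored. This takes time $e^{O(s\ell)}$.

We also keep a second sketch $Z_n'$, built from independent signs and not used for forecasting. Put $Q'(\beta)=\|Z'_n(\beta)\|^2/d$. The pilot estimator $\hat\beta$ minimizes $Q'$ over $s$-sparse vectors.

The construction combines sign sketches (Alon et al., 1999), second-order exponential weights (Koolen and van Erven, 2015) and defensive forecasting (Vovk et al., 2005). Without a memory constraint, sparse prediction for arbitrary designs was achieved by Gerchinovitz (2013). The new difficulty is that the sketch determines the forecasts, which in turn enter the sketch.

### 2.2 The debiasing direction

Let $m=\lceil s^2\ell^4\rceil$ and $b=\lceil\ell^2\rceil$. Divide the time indices according to a uniformly random permutation of $[n]$:

- The first $\lceil n/\ell\rceil$ indices form $I_0$. Compute $\hat\beta$ from this substream.
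- Next come $T_1,t_1,\dots,T_m,t_m$, where each $T_k$ is a set of $b$ indices and each $t_k$ is a single index. Store these covariates.
- The remaining $n_1$ indices form $I_1$.

The permutation need not be stored. One draws the $m(b+1)$ middle indices in advance and assigns the others by sequential sampling.

After the stream ends, fix a target $j$. Write $\hat H_t=\ddot\Phi(x_t^\top\hat\beta)x_tx_t^\top$ and $\theta=\sqrt{\ell/m}$. Starting from $\rho_0=0\in\mathbb R^p$, compute for $k\in[m]$

$$g_k=\sinh(\theta\rho_{k-1}),\qquad q_k=\frac{1-\ell^{-1/4}}{b}\sum_{t\in T_k}g_k^\top\hat H_tg_k,$$

$$\gamma_k=\frac{(g_{k,j})_+}{q_k}\,g_k,\qquad \rho_k=\rho_{k-1}+e_j-\hat H_{t_k}\gamma_k. \tag{3}$$

Here $\sinh$ acts coordinatewise, and $\gamma_k=0$ if $q_k=0$. Set $\hat\gamma=m^{-1}\sum_k\gamma_k$. This recursion enforces the balance constraint of Javanmard and Montanari (2014) by the approachability method of Blackwell (1956).

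### 2.3 Debiased estimator, variance and confidence interval

Run a separate copy of the forecaster on $I_1$, and accumulate the first sum below. Also store $(x_t,\hat\eta_t)$ at indices $i_1,\dots,i_m$ drawn uniformly with replacement from $I_1$. Define

$$\hat U=\frac1{n_1}\sum_{t\in I_1}x_t\{y_t-\dot\Phi(\hat\eta_t)\}-\frac1m\sum_{k=1}^m x_{i_k}\{\dot\Phi(x_{i_k}^\top\hat\beta)-\dot\Phi(\hat\eta_{i_k})\}.$$

The first term is the plug-in score of ADL. The second replaces ADL's Taylor correction by a subsampled difference, as in control-variate methods (Quiroz et al., 2019). The estimator and its squared standard error are

$$\hat\beta_{j,\mathrm{de}}=\hat\beta_j+\hat\gamma^\top\hat U,\qquad \hat\nu_j^2=\frac1{nm}\sum_{k=1}^m\hat\gamma^\top\hat H_{i_k}\hat\gamma . \tag{4}$$

The 95% interval is $\hat\beta_{j,\mathrm{de}}\pm1.96\,\hat\nu_j$.

### 2.4 A likelihood summary from simulated responses

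For an unrestricted design, a subsample can miss the few observations that matter. We then use simulated responses.

Run Section 2.1 on the whole stream. Fix $\epsilon\in(0,1)$, and put $G=\lceil s\ell\rceil$ and $K=\lceil CG/\epsilon^2\rceil$. At time $t$, draw a uniform label $g(t)\in[G]$. Draw also independent responses $y'_{t1},\dots,y'_{tK}$ from (1) at $\eta=\hat\eta_t$. Maintain the $GK$ affine functions

$$S_{gk}(\beta)=\sum_{t:\,g(t)=g}\{y'_{tk}-\dot\Phi(\hat\eta_t)\}v_t(\beta).$$

With $C_1$ from Theorem 1, the surrogate likelihood is

$$\tilde L(\beta)=\mathbf 1\{Q'(\beta)\le2C_1s\ell\}\;e^{A_n(\beta)}\prod_{g=1}^G\Big(\frac1K\sum_{k=1}^Ke^{S_{gk}(\beta)}\Big)^{-1}. \tag{5}$$

With one group this is a Monte Carlo likelihood (Geyer and Thompson, 1992), whose relative variance can be exponential in $s\ell$. Random grouping removes the exponential.

## 3 Theoretical properties

### 3.1 Oracle inequalities

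**Assumption 1.** Model (1) holds, with $0<\ddot\Phi\le M$ and $|\dddot\Phi|\le M$ on $\mathbb R$.

**Assumption 2.** We have $\|\beta^*\|_0\le s$ and $\|\beta^*\|_\infty\le np$. With probability at least $1-1/n$, all $t$ satisfy $\|x_t\|_\infty\le np$ and $|x_t^\top\beta^*|\le R$.

**Assumption 3 (covariate shift).** The pairs $(x_t,y_t)$ are independent, $\|x_t\|_{\psi_2}\le\kappa$, and $\bar\Sigma=n^{-1}\sum_t\mathbb Ex_tx_t^\top\succeq\kappa^{-1}I$.

Assumption 1 covers Gaussian linear and logistic regression. The bound $R$ is the usual bounded probability condition, which Han et al. (2024b) avoid in the i.i.d. case. Assumption 3 allows every $x_t$ to have a different law, and each of these laws may be singular.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $x_t$ depend arbitrarily on earlier observations. The procedure of Section 2.1 stores $O(sp\ell)$ numbers. With probability at least $1-C/n$,

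$$\sum_{t=1}^n(x_t^\top\beta^*-\hat\eta_t)^2\le C_1s\ell,\qquad \sum_{t=1}^n\{x_t^\top(\hat\beta-\beta^*)\}^2\le9C_1s\ell .$$

If Assumption 3 also holds and $n\ge Cs\ell$, then $\|\hat\beta-\beta^*\|^2\le Cs\ell/n$ with probability at least $1-C/n$.

Unlike the bounds for ADL, these contain no factor for the error of an initial estimate.

### 3.2 Asymptotic normality

Let $H=n^{-1}\sum_t\mathbb E\{\ddot\Phi(x_t^\top\beta^*)x_tx_t^\top\}$ be the pooled information matrix.

**Theorem 2.** Let Assumptions 1–3 hold and $s\ell^3=o(\sqrt n)$. The procedure of Sections 2.2–2.3 makes one pass and stores $O(s^2p\ell^6)$ numbers, which do not depend on $j$. Uniformly over these models and over $j\in[p]$,

$$\frac{\hat\beta_{j,\mathrm{de}}-\beta_j^*}{\hat\nu_j}\to\mathcal N(0,1)\ \text{ in distribution},\qquad n\hat\nu_j^2\le(H^{-1})_{jj}+o_{\mathbb P}(1).$$

The variance bound is that of the offline debiased lasso (van de Geer et al., 2014). The sparsity condition is within logarithms of the offline limit for unknown designs (Cai and Guo, 2017). By comparison, ADL requires $s^2=o(\sqrt n)$ up to further factors, and an inverse Hessian that is sparse and Lipschitz in $\beta$.

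### 3.3 Recovery of the posterior

**Theorem 3.** Let $\beta^*\sim\pi$. Suppose Assumption 1 holds and the bounds in Assumption 2 hold almost surely. Let each $x_t$ be chosen from earlier observations by any randomized rule that does not otherwise involve $\beta^*$. Let $\Pi$ be the full-data posterior, and let $\tilde\Pi(d\beta)\propto\tilde L(\beta)\pi(d\beta)$, with $\tilde\Pi=\pi$ if the normalizer vanishes. Then

$$\mathbb E\,\mathrm{TV}(\tilde\Pi,\Pi)\le\epsilon+C/n .$$

The summary (5) is computed in one pass, stores $O(s^2p\ell^2/\epsilon^2)$ numbers, and does not depend on $\pi$.

Credible sets, inclusion probabilities and Bayes decisions under bounded loss can therefore all be computed from one summary. The posterior may be multimodal or far from Gaussian.

### 3.4 Memory lower bounds

A *$B$-bit procedure* carries a state in $\{0,1\}^B$ from one observation to the next. Its updates and output are arbitrary measurable maps, which may depend on time and on a free random seed.

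Let $\mathcal P$ be the class of streams satisfying Assumptions 1–3 with $R=1$, $\kappa=\kappa_0$ and $\|\beta^*\|\le2$, whose covariate law changes only at time $\lfloor n/2\rfloor$. Here $\kappa_0$ is a sufficiently large absolute constant.

**Theorem 4.** Fix any $\Phi$ satisfying Assumption 1.

(a) Let $n\ge2$ and $C\le s\le p$. If a $B$-bit estimator satisfies $\mathbb P(\|\hat\beta-\beta^*\|\le1/2)\ge1/2$ throughout $\mathcal P$, then $B\ge csp$.

(b) For every $\Lambda\ge1$ there are $c_\Lambda,C_\Lambda>0$ such that the following holds whenever $\min\{s^2,p,n\}\ge C_\Lambda$. If a $B$-bit interval satisfies

$$\mathbb P\big(\beta_1^*\in\mathrm{CI},\ |\mathrm{CI}|\le\Lambda/\sqrt n\big)\ge0.9\quad\text{throughout }\mathcal P, \tag{6}$$

then $B\ge c_\Lambda\,p\min\{s^2,p,n\}$.

The proof restricts memory only at the change point. Before it, the covariates satisfy order $p$ unknown linear relations. Only afterwards does the stream reveal which relation confounds the target, so the procedure must retain order $s^2$ bits about a typical one. The device of aligning undetectably small coefficients with the design comes from offline lower bounds such as Cai and Guo (2017).

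**Remark 1.** The cost is caused by the shift. In our construction $\bar\Sigma$ is block diagonal with blocks of size $O(s^2)$, so its inverse is sparse. Take the linear model, with $s$ a small power of $n$ and $p$ polynomial in $n$. Then i.i.d. draws from the mixture of the two covariate laws are covered by the $O(p)$-memory guarantee for ADL.

Section S.5 shows that $O(\ell)$ bits per stored number suffice. This gives our main conclusion.

**Corollary 5.** Let $\Lambda$ be a sufficiently large constant, $C_\Lambda\le s\le\sqrt p$, and $s\ell^3=o(\sqrt n)$. On $\mathcal P$, and also under arbitrary covariate shift, the least one-pass memory is $\tilde\Theta(sp)$ bits for consistent estimation and $\tilde\Theta(s^2p)$ bits for an interval satisfying (6).

When $p\ge n$, the condition $s\le\sqrt p$ follows from $s\ell^3=o(\sqrt n)$.

## 4 Conclusion

Linear-memory inference does not survive covariate shift. Estimation costs a further factor $s$ in memory, and one root-$n$ interval costs a factor $s^2$. Up to logarithms, the memory forced by one interval and one change point already suffices for any coefficient, any number of changes, and the full posterior.

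Three questions remain. Our forecaster and pilot search over sparse supports, and we do not know whether polynomial time is possible with the same memory. The logarithmic factors are not sharp. Finally, we have not determined the best interval length for memory between $sp$ and $s^2p$.

## Supplementary material

We use the standard Bernstein inequality for sub-exponential martingale differences and standard net bounds for random matrices (Vershynin, 2018). Put $\varepsilon_t=y_t-\dot\Phi(x_t^\top\beta^*)$. Since $\ddot\Phi\le M$, we have $\mathbb E(e^{u\varepsilon_t}\mid x_t,\text{past})\le e^{Mu^2/2}$ for all $u$.

### S.1 Proof of Theorem 1

Let $\Psi_t=\sum_{\beta,\lambda}w_t(\beta,\lambda)$. Then $\Psi_0\le e^{Cs\ell}$ is the number of pairs $(\beta,\lambda)$.

**Step 1: one update.** Condition on the past and on an $x_t$ obeying the bounds of Assumption 2. For a pair $(\beta,\lambda)$ put

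$$u=\lambda v_t(\beta),\qquad q=a\lambda^2\tilde Q_{t-1}(\beta),\qquad f_t=\dot\Phi(x_t^\top\beta^*)-\dot\Phi(\hat\eta_t)\in[-F,F].$$

Then

$$w_t/w_{t-1}=\exp\{(f_t+\varepsilon_t)u-au^2-2a\lambda u\langle Z_{t-1},\xi_t\rangle/d\}.$$

Call the pair *light* if $q\le d/4$ and *heavy* otherwise.

For a light pair, the factor involving $\xi_t$ has mean at most $e^{2aqu^2/d}\le e^{au^2/2}$. Hence

$$\mathbb E(w_t/w_{t-1})\le e^{f_tu-F^2u^2/2}\le\frac{e^{f_tu}}{\cosh(Fu)}\le1+\frac{f_t}F\tanh(Fu). \tag{7}$$

The last step is convexity of $f\mapsto e^{fu}$ on $[-F,F]$.

For heavy pairs, let $\mathcal E_t$ be the event that $|\langle Z_{t-1}(\beta),\xi_t\rangle|\le\sqrt d\,\|Z_{t-1}(\beta)\|/4$ for every $\beta\in\mathcal N$. Hoeffding's inequality gives $\mathbb P(\mathcal E_t^c)\le2|\mathcal N|e^{-d/32}\le n^{-2}$. On $\mathcal E_t$ the cross term is at most $\frac12\sqrt{au^2q}\le(au^2+q)/4$. Taking the mean over $y_t$ as in (7) gives

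$$\mathbb E(w_t\mathbf 1_{\mathcal E_t})\le2w_{t-1}e^{q/4}.$$

While the bounds of Assumption 2 hold, $\tilde Q_{t-1}\le(\sum_{i<t}|v_i|)^2\le(np)^{C}$. The smallest $\lambda$ is therefore never heavy, provided the grid is long enough. So for a heavy pair, $\lambda/2$ is on the grid, and

$$w_{t-1}(\beta,\lambda)=w_{t-1}(\beta,\lambda/2)^2e^{-q/2}\le\Psi_{t-1}^2e^{-q/2}.$$

Thus each heavy pair contributes at most $2\Psi_{t-1}^2e^{-d/16}$.

By (2), $f_t\sum w_{t-1}\tanh(Fu)\le0$. Indeed, the sum vanishes if the root lies in $[-R,R]$, and otherwise its sign is opposite to that of $f_t$. The right side of (7) is nonnegative, so we may sum it over all pairs. We obtain

$$\mathbb E(\Psi_t\mathbf 1_{\mathcal E_t})\le\Psi_{t-1}+2\Psi_0\Psi_{t-1}^2e^{-d/16}. \tag{8}$$

**Step 2: the potential stays small.** Stop the process when $\Psi_t>n\Psi_0$. Set it to zero if $\mathcal E_t$ or a bound in Assumption 2 fails at or before that time. If the constant in $d$ is large, the last term of (8) is at most $1/n$ before stopping. The resulting process therefore has mean at most $\Psi_0+1$. By Markov's inequality, with probability at least $1-C/n$,

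$$\lambda A_n(\beta)-a\lambda^2\tilde Q_n(\beta)\le\log(n\Psi_0)\le Cs\ell\quad\text{for all }(\beta,\lambda). \tag{9}$$

**Step 3: the forecast error.** Choose $\beta^\circ\in\mathcal N$ nearest to $\beta^*$, so that $|x_t^\top(\beta^\circ-\beta^*)|\le1/n$. Write $Q,A,Z,\tilde Q$ for the values at $\beta^\circ$ at time $n$. Let $c_0=\min_{[-R,R]}\ddot\Phi$.

Since $f_tv_t(\beta^*)\ge c_0v_t(\beta^*)^2$, we have $\sum_tf_tv_t(\beta^\circ)\ge c_0Q-C$. The variable $\exp\{-u\sum_t\varepsilon_tv_t(\beta^\circ)-Mu^2Q/2\}$ has mean at most one. Taking $u=c_0/M$ gives, with probability at least $1-1/n$,

$$A\ge c_0Q/2-C\ell. \tag{10}$$

Similarly, $\mathbb E\exp\{\langle z,Z\rangle-\|z\|^2Q/2\}\le1$ for each $z\in\mathbb R^d$. Integrate over $z\sim\mathcal N(0,I/h)$, as in de la Peña et al. (2004):

$$\mathbb E\Big[(1+Q/h)^{-d/2}\exp\Big\{\frac{d\tilde Q}{2(h+Q)}\Big\}\Big]\le1.$$

Apply Markov's inequality at level $e^{d/2}$ for each $h=1,2,4,\dots,O(n)$. One of these values lies in $[Q,2Q+1]$. Hence $\tilde Q\le6Q+2$ with probability at least $1-1/n$.

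Combine this with (9) and (10), using the largest grid value $\lambda\le c_0/(24a)$. We get $Q\le Cs\ell$, and so $Q_n(\beta^*)\le C_1s\ell$.

**Step 4: the pilot.** The signs in $Z_n'$ are independent of the data and the forecasts. For $s$-sparse $\beta$, the vectors $(v_t(\beta))_{t\le n}$ lie in a union of $\binom ps$ subspaces of dimension at most $s+1$. The subspace embedding bound for sign matrices gives, with probability at least $1-1/n$,

$$Q_n(\beta)/2\le Q'(\beta)\le2Q_n(\beta)\quad\text{for all $s$-sparse }\beta. \tag{11}$$

Therefore $Q_n(\hat\beta)\le4Q_n(\beta^*)$, and the triangle inequality gives the second claim.

Under Assumption 3 with $n\ge Cs\ell$, Bernstein's inequality and a net argument give $n^{-1}\sum_t(x_t^\top u)^2\ge\|u\|^2/(2\kappa)$ for all $2s$-sparse $u$, with probability at least $1-1/n$. The last claim follows. ∎

### S.2 Proof of Theorem 2

Put $\delta=\hat\beta-\beta^*$ and $\Delta=\ell\sqrt{s/n}$. The sparsity condition gives $\Delta^2=o(n^{-1/2})$, $\Delta=o(\ell^{-1/2})$ and $n_1/n\to1$.

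The eigenvalues of $H$ lie in $[c,C]$ for large $n$. For the lower bound, the event $|x_t^\top\beta^*|>R$ contributes $O(n^{-1/2})$ to $\mathbb Ex_tx_t^\top$ by Cauchy–Schwarz, and outside it $\ddot\Phi\ge c_0$.

**Step 1: random subsets represent the stream.** We use the matrix Bernstein inequality without replacement (Gross and Nesme, 2010) in the following form. Take $n$ symmetric $p\times p$ matrices of norm at most $C$. With probability at least $1-(np)^{-2}$, their average over a uniform $k$-subset is within $C\sqrt{\ell/k}$ of their overall average.

The pooled second moment over $I_0$ is therefore $\bar\Sigma+o(1)$. The proof of Theorem 1 applies to this substream. With probability tending to one,

$$\|\delta\|\le C\Delta,\qquad\|\delta\|_1\le Cs\ell/\sqrt n. \tag{12}$$

Let $H_I$ be the information matrix pooled over $I$. After $I_0$, reveal the stored indices and covariates one at a time, in permutation order. By a union bound, with probability tending to one every set $I$ of unrevealed indices satisfies $\|H_I-H\|\le C\sqrt{\ell/n}$. This includes $I=I_1$.

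Replacing $\beta^*$ by $\hat\beta$ changes each population matrix by at most $C\|\delta\|$, since $|\dddot\Phi|\le M$. So the conditional mean of each next $\hat H_t$ is within $C\Delta$ of $H$. Denote this conditional mean at $t_k$ by $H_k$.

These conditions, and (13) below, are determined before the relevant draw. In the martingale bounds we stop at their first failure.

**Step 2: the direction.** The vector $g_k$ is fixed before $T_k$ is revealed. Bernstein's inequality shows that $b^{-1}\sum_{t\in T_k}g_k^\top\hat H_tg_k=\{1+O(\ell^{-1/2})\}g_k^\top Hg_k$ for all $k$, with probability tending to one. Hence, for large $n$,

$$(1-2\ell^{-1/4})\,g_k^\top Hg_k\le q_k\le g_k^\top H_kg_k. \tag{13}$$

Since $g_{k,j}^2\le(H^{-1})_{jj}\,g_k^\top Hg_k$, the left inequality gives

$$\gamma_k^\top H\gamma_k\le(1-2\ell^{-1/4})^{-2}(H^{-1})_{jj}. \tag{14}$$

By convexity, (14) also holds for $\hat\gamma$. In particular, all these vectors have bounded norm. The right inequality in (13) gives $g_k^\top(e_j-H_k\gamma_k)\le0$.

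Let $\Xi_k=\sum_{l\le p}\cosh(\theta\rho_{k,l})$. The increment $\rho_k-\rho_{k-1}$ has conditional mean $e_j-H_k\gamma_k$, and its coordinates have bounded sub-exponential norm. Apply

$$\cosh(u+h)\le\cosh u+h\sinh u+h^2e^{|h|}\cosh u$$

to each coordinate. The linear term has nonpositive mean, so $\mathbb E(\Xi_k\mid\text{past})\le(1+C\theta^2)\Xi_{k-1}$. As $\Xi_0=p$ and $m\theta^2=\ell$, Markov's inequality gives $\|\rho_m\|_\infty\le C\sqrt{m\ell}$ with probability tending to one.

Bernstein's inequality gives the same bound for the martingale part of $\rho_m$. Subtracting,

$$\Big\|e_j-\frac1m\sum_kH_k\gamma_k\Big\|_\infty\le C\sqrt{\ell/m}. \tag{15}$$

By (12), (15) and $\|H_k-H\|\le C\Delta$,

$$|\delta^\top(e_j-H\hat\gamma)|\le C(n\ell)^{-1/2}+C\Delta^2=o(n^{-1/2}). \tag{16}$$

Also $e_j^\top H\hat\gamma\to1$ by (15), so $\hat\gamma^\top H\hat\gamma\ge c$.

**Step 3: the score.** Condition on $I_1$, $\hat\beta$ and $\hat\gamma$. The observations in $I_1$ remain independent with their original laws. Let

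$$U=n_1^{-1}\sum_{t\in I_1}x_t\{y_t-\dot\Phi(x_t^\top\hat\beta)\}.$$

Over the draw of $i_1,\dots,i_m$, the variable $\hat\gamma^\top\hat U$ has mean $\hat\gamma^\top U$ and variance at most

$$\frac{M^2}{mn_1}\max_{t\in I_1}(\hat\gamma^\top x_t)^2\sum_{t\in I_1}(x_t^\top\hat\beta-\hat\eta_t)^2 .$$

The maximum is $O_{\mathbb P}(\ell)$. The sum is $O_{\mathbb P}(s\ell^2)$ by (12) and Theorem 1. The variance is thus $o_{\mathbb P}(1/n)$.

Next consider $n_1^{-1}\sum_{t\in I_1}\hat\gamma^\top x_t\{\dot\Phi(x_t^\top\hat\beta)-\dot\Phi(x_t^\top\beta^*)\}$. Its conditional mean is $\hat\gamma^\top H\delta+O(\Delta^2)$, and its conditional variance is $O(\Delta^2/n)$. With (16) we obtain

$$\hat\beta_{j,\mathrm{de}}-\beta_j^*=\frac1{n_1}\sum_{t\in I_1}\hat\gamma^\top x_t\,\varepsilon_t+o_{\mathbb P}(n^{-1/2}).$$

The summands are conditionally independent and centered, with bounded third moments. Their average variance is $\hat\gamma^\top H_{I_1}\hat\gamma\ge c$, so Lyapunov's theorem applies.

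Chebyshev's inequality, first over the subsample and then over the covariates, gives $n\hat\nu_j^2=\hat\gamma^\top H\hat\gamma+o_{\mathbb P}(1)$. Together with (14), this proves both claims. All bounds are uniform over the model class and over $j$. ∎

### S.3 Proof of Theorem 3

Condition on the data and the forecasts. Define

$$D_t(\beta)=\Phi(x_t^\top\beta)-\Phi(\hat\eta_t)-\dot\Phi(\hat\eta_t)v_t(\beta)\in[0,Mv_t(\beta)^2/2].$$

The likelihood is proportional to $L=\exp(A_n-\sum_tD_t)$. By (1), the variables

$$W_{gk}=\exp\Big\{S_{gk}-\sum_{t:\,g(t)=g}D_t\Big\}$$

have mean one and are independent given the labels. Put $\bar W_g=K^{-1}\sum_kW_{gk}$ and $Y=\prod_g\bar W_g^{-1}$. Then $\tilde L/L=Y\,\mathbf 1\{Q'\le2C_1s\ell\}$.

Fix $\beta$ with $Q_n(\beta)\le4C_1s\ell$ and $\max_t|v_t(\beta)|\le2R$. We show that $\mathbb E|Y-1|\le\epsilon$.

Let $Q_{(g)}=\sum_{g(t)=g}v_t^2$. Given the labels, $\mathbb EW_{gk}^r\le e^{CQ_{(g)}}$ for $|r|\le4$. It follows that $\mathbb E(\bar W_g-1)^4\le Ce^{CQ_{(g)}}/K^2$. By convexity, $\mathbb E\bar W_g^{-4}\le e^{CQ_{(g)}}$. The identity

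$$w^{-2}=1-2(w-1)+(w-1)^2(2w^{-1}+w^{-2})$$

and Cauchy–Schwarz now give $\mathbb E\bar W_g^{-2}\le1+(C/K)e^{CQ_{(g)}}$.

Expand the product over $g$ and average over the labels:

$$\mathbb EY^2\le\sum_{T\subset[G]}\Big(\frac CK\Big)^{|T|}\prod_t\Big\{1+\frac{|T|}G\big(e^{Cv_t^2}-1\big)\Big\}\le\Big(1+\frac CKe^{CQ_n/G}\Big)^G\le1+\epsilon^2 .$$

The middle step uses $|v_t|\le2R$. The last uses $Q_n/G\le4C_1$ and the choice of $K$. Jensen's inequality gives $\mathbb EY\ge1$, so $\mathbb E(Y-1)^2\le\epsilon^2$.

For any $h\ge0$, the law proportional to $h\,d\Pi$ is within $\int|h-1|\,d\Pi$ of $\Pi$ in total variation. On the event (11), therefore,

$$\mathrm{TV}(\tilde\Pi,\Pi)\le\Pi(Q_n>C_1s\ell)+\int_{Q_n\le4C_1s\ell}|Y-1|\,d\Pi .$$

Given the data and the internal randomness, $\beta^*$ has law $\Pi$. The first term thus has mean $\mathbb P\{Q_n(\beta^*)>C_1s\ell\}$, which is at most $C/n$ by Theorem 1. For the same reason, $\max_t|v_t|\le2R$ holds $\Pi$-almost surely. The second term therefore has mean at most $\epsilon$. ∎

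### S.4 Proof of Theorem 4

All information and total variation bounds below hold for each value of the seed, so we suppress it.

**The design.** Take integers $r\le D\le p/4$, and let $N=\lfloor(p-1)/(2D)\rfloor\ge p/(4D)$. Split $\beta=(\beta_1,\beta_U,\beta_V)$ into parts of dimensions $1$, $Nr$ and $p-1-Nr$.

Let $\Gamma$ be block diagonal with $N$ blocks of size $r\times D$, padded with zero columns. The entries of the blocks are independent and uniform on $\pm D^{-1/2}$. Call a block *regular* if its norm is at most $C_0$. For a suitable absolute constant $C_0\ge1$, this has probability at least $1-e^{-D}$. Let $\bar\Gamma$ be $\Gamma$ with its irregular blocks set to zero.

Fix a row index $J$. With fresh sign vectors $U,V$ and a fresh sign $\zeta$ at each time, the two phases are:

| Phase | Covariate | Linear predictor |
|---|---|---|
| 1 | $(0,\ U,\ \bar\Gamma^\top U)$ | $U^\top(\beta_U+\bar\Gamma\beta_V)$ |
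| 2 | $(\zeta,\ \zeta e_J,\ V)$ | $\zeta(\beta_1+\beta_{U,J})+V^\top\beta_V$ |

Both covariate laws have bounded sub-Gaussian norm. Moreover,

$$3\beta^\top\bar\Sigma\beta\ge\|\beta_V\|^2+\|\beta_U+\bar\Gamma\beta_V\|^2+(\beta_1+\beta_{U,J})^2\ge c\|\beta\|^2,$$

because the three terms control $\beta_V$, $\beta_U$ and $\beta_1$ in turn. So Assumption 3 holds with an absolute constant $\kappa_0$.

Let $W$ be the state at the change point. The output is a function of $W$ and the data of phase 2.

**Proof of (a).** Take $r=D=\min\{s-2,\lfloor p/4\rfloor\}$ and $J=1$. Let $l$ be uniform among the $ND$ columns of the blocks. Set

$$\beta_V=e_l,\qquad\beta_U=-\bar\Gamma e_l,\qquad\beta_1=\bar\Gamma_{Jl}.$$

The linear predictor is $0$ in phase 1 and $V_l$ in phase 2, and the stream belongs to $\mathcal P$.

The pair $(W,\Gamma)$ is independent of $l$. Given $l$, phase 2 is independent of $(W,\Gamma)$. Since the columns of $\Gamma$ are independent,

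$$I(\Gamma e_l;\hat\beta\mid l)\le I(\Gamma e_l;W\mid l)\le B/(ND)\le4B/p.$$

By hypothesis, $\|\hat\beta_U+\Gamma e_l\|\le1/2$ with probability at least $1/2-e^{-D}\ge1/3$. This event forces the unit vector $\Gamma e_l$ to have cosine at least $\sqrt3/2$ with $-\hat\beta_U$. If the two were independent given $l$, it would have probability at most $e^{-3D/8}$ by Hoeffding's inequality. Fano's inequality gives $D/8\le4B/p+\log2$, which proves (a).

**Proof of (b).** Let $\alpha>0$ be a small constant, to be chosen in terms of $\Lambda$ and $\Phi$. Constants $C$ below do not depend on $\alpha$ or $\Lambda$. Put

$$k=\Big\lfloor\frac{\min\{s,\sqrt p,\sqrt n\}}2\Big\rfloor,\qquad D=\Big\lfloor\frac{\alpha^2k^2}{4\Lambda^2}\Big\rfloor,\qquad r=\lfloor\alpha^2D\rfloor,\qquad\tau=\frac{\alpha k}{\sqrt D}.$$

If $C_\Lambda$ is large, then $2\Lambda\le\tau\le3\Lambda$, $k\le D$ and $r\ge2$.

Let $J$ be uniform among the $Nr$ rows, and let $\sigma\in\{\pm1\}^D$ be the signs of row $J$. Let $S$ be a uniform $k$-subset of the columns in the block of $J$. Define $\delta_l=\alpha\sigma_l/\sqrt n$ for $l\in S$, and $\delta_l=0$ otherwise. Then $(\Gamma\delta)_J=\tau/\sqrt n$. Put $h=\Gamma\delta-\tau e_J/\sqrt n$ if the block is regular, and $h=0$ otherwise.

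We compare three joint laws of $\Gamma$, $J$ and the data. Their linear predictors are:

| Law | Phase 1 | Phase 2 |
|---|---|---|
| $\mathbb P_0$ | $0$ | $0$ |
| $\mathbb P_1$ | $U^\top h$ | $V^\top\delta$ |
| $\mathbb P_2$ | $0$ | $V^\top\delta$ |

The law $\mathbb P_0$ is a mixture of members of $\mathcal P$ with $\beta^*=0$. When the block is regular, $\mathbb P_1$ given $(\Gamma,J,S)$ is the model with

$$\beta^*=(\tau/\sqrt n,\ -\tau e_J/\sqrt n,\ \delta).$$

This model also belongs to $\mathcal P$. Its sparsity is $k+2\le s$, and $|V^\top\delta|\le1$. Since $\|h\|^2\le C_0^2/\sqrt n$, Hoeffding's inequality gives $\max_t|U_t^\top h|\le1$ with probability at least $1-1/n$. The law $\mathbb P_2$ is auxiliary.

**Step 1: a likelihood calculation.** Let $L(u)$ be the likelihood ratio of $n'\le n$ observations with linear predictor $U^\top u$, relative to predictor zero. If $\|u\|,\|u'\|\le C_0\alpha\sqrt{k/n}$, then

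$$\mathbb E_0\,L(u)L(u')=\exp\{n'\ddot\Phi(0)\langle u,u'\rangle+O(\alpha^4)\}. \tag{17}$$

To see this, put $\eta=U^\top u$ and $\eta'=U^\top u'$. For one observation, integrating out the response leaves

$$\exp\{\Phi(\eta+\eta')-\Phi(\eta)-\Phi(\eta')+\Phi(0)\}.$$

This function is smooth and at most $e^{M|\eta\eta'|}$. It therefore equals $1+\ddot\Phi(0)\eta\eta'$, plus a cubic form, plus a remainder bounded by $C(\eta^2+\eta'^2)^2e^{M|\eta\eta'|}$. The cubic form has mean zero by symmetry. The remainder has mean $O(\alpha^4k^2/n^2)$ by sub-Gaussianity. Raising to the power $n'$ and using $k^2\le n$ gives (17).

Let $S'$ be a second, independent uniform $k$-subset of the same block, and put $T=|S\cap S'|$. This variable is hypergeometric with mean $k^2/D=\tau^2/\alpha^2$. For $z\ge0$,

$$\mathbb Ee^{zT}\le\exp\{(\tau^2/\alpha^2)(e^z-1)\}. \tag{18}$$

Write $\phi_i\le M$ for $\ddot\Phi(0)$ times the fraction of the stream in phase $i$.

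**Step 2: $\mathbb P_1$ is close to $\mathbb P_2$.** Let $L_i(S)$ be the likelihood ratio of phase $i$ under $\mathbb P_1$, relative to $\mathbb P_0$. Let $K_i$ be the null mean of $L_i(S)L_i(S')$ given $(\Gamma,J,S,S')$. The phases are conditionally independent, so

$$4\,\mathrm{TV}(\mathbb P_1,\mathbb P_2)^2\le\mathbb E_0\big[\mathbb E_S\{(L_1(S)-1)L_2(S)\}\big]^2=\mathbb E\{(K_1-1)K_2\}.$$

By (17), $K_2=\exp\{\phi_2\alpha^2T+O(\alpha^4)\}$. Hence $\mathbb EK_2^2\le e^{C\tau^2}$ by (18).

If the block is irregular, $K_1=1$. Otherwise $K_1=\exp\{E+O(\alpha^4)\}$, where

$$E=\frac{\phi_1\alpha^2}D\sum_{i\ne J}X_iX_i',\qquad X_i=\sum_{l\in S}\sqrt D\,\Gamma_{il}\sigma_l .$$

The first sum is over the other rows of the block, and $X'_i$ is defined with $S'$.

Without conditioning on regularity, the products $X_iX_i'$ are independent given $(S,S')$. Each has mean $T$ and sub-exponential norm at most $Ck$. Since $\alpha^2k/D\le\alpha^2$ is small,

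$$\mathbb E(e^{2E}\mid S,S')\le\exp\{Cr(\alpha^2T/D+\alpha^4k^2/D^2)\}\le\exp\{C\alpha^4(T+\tau^2)\}.$$

Thus $\mathbb Ee^{2E}\le e^{C\alpha^2\tau^2}$ by (18). Also $\mathbb Ee^E\ge1$ by Jensen's inequality, so

$$\mathbb E(e^E-1)^2\le e^{C\alpha^2\tau^2}-1\le\alpha^2e^{C\tau^2}.$$

It follows that $\mathbb E(K_1-1)^2\le\alpha^2e^{C\tau^2}$. By Cauchy–Schwarz,

$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)^2\le\alpha e^{C\tau^2}. \tag{19}$$

**Step 3: a small state cannot separate $\mathbb P_2$ from $\mathbb P_0$.** Suppose that $B\le\alpha^2NrD$. The pair $(W,\Gamma)$ has the same law under $\mathbb P_0$ and $\mathbb P_2$, and it is independent of $J$. The rows of $\Gamma$ are independent, so

$$I(\sigma;W\mid J)\le B/(Nr)\le\alpha^2D.$$

Let $\sigma,\sigma'$ be independent draws from the law of $\sigma$ given $(W,J)$, and put $\omega=\langle\sigma,\sigma'\rangle/D$. For uniform $\sigma$ and fixed $\sigma'$ we have $\mathbb Ee^{D\omega^2/4}\le\sqrt2$. The variational formula for relative entropy therefore gives

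$$\mathbb E\omega^2\le\frac4D\big(\alpha^2D+\log\sqrt2\big)\le6\alpha^2 .$$

Let $\chi^2$ be the chi-squared divergence of the law of phase 2 under $\mathbb P_2$ from its law under $\mathbb P_0$, given $(W,J)$. By (17),

$$1+\mathbb E\chi^2=\mathbb E\exp\{E'+O(\alpha^4)\},\qquad E'=\phi_2\alpha^2\sum_{l\in S\cap S'}\sigma_l\sigma_l' .$$

Given $T$, the set $S\cap S'$ is a uniform $T$-subset, independent of $(\sigma,\sigma')$. Hence

$$\mathbb EE'^2\le M^2\alpha^4\,\mathbb E(T^2\omega^2+T)\le C\alpha^2\tau^4.$$

Also $|E'|\le M\alpha^2T$. Using $e^x-1\le|x|e^{|x|}$, Cauchy–Schwarz and (18), we get

$$\mathbb E\chi^2\le\alpha e^{C\tau^2}. \tag{20}$$

This bounds the squared total variation distance between the laws of the output under $\mathbb P_0$ and $\mathbb P_2$.

**Step 4: conclusion.** Since $\tau\le3\Lambda$, we can choose $\alpha$ so that the right sides of (19) and (20) are at most $0.01$. The laws of the output under $\mathbb P_0$ and $\mathbb P_1$ are then within $0.2$ in total variation.

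Consider the event $\{0\in\mathrm{CI},\ |\mathrm{CI}|\le\Lambda/\sqrt n\}$. By (6), it has probability at least $0.9$ under $\mathbb P_0$. On this event the interval excludes $\tau/\sqrt n$, so its probability under $\mathbb P_1$ is at most $0.1+e^{-D}$. This is a contradiction. Therefore

$$B>\alpha^2NrD\ge\alpha^2pr/4\ge c_\Lambda\,p\min\{s^2,p,n\}.\qquad∎$$

### S.5 Finite precision

Round covariates, forecasts, and observed and simulated residuals to multiples of $(np)^{-10}$. We may assume $K\le n$, since otherwise the raw data fit within the stated memory. All residuals are sub-Gaussian, so with probability $1-O(1/n)$ none exceeds $np$. Every stored real number is then a sum of at most $n$ products of rounded, polynomially bounded numbers, and has $O(\ell)$ bits.

In Section S.1, rounding multiplies the right side of (8) by $1+O(n^{-2})$. It adds $O(1/n)$ to the error from approximating $x_t^\top\beta^*$ by $x_t^\top\beta^\circ$. In Section S.2, it changes the conditional second moments and the projected score by $o(1/n)$. In Section S.3, for given forecasts, it changes $A_n$, $Q'$ and the logarithm of the product in (5) by $O(1/n)$, uniformly over the admissible $\beta$. These changes affect only constants.
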